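\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\ex}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\epsilon}

\title{On what four examples can reconstruct:\\
a doubly exponential bound for finite free sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A compressor holds $p$ points of a set $X$ and passes $q$ of them to a
reconstructor, who must name a finite set containing at least $r$ of the $p$
points. Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff used the case
$r=p$ to show that learnability can be independent of ZFC, and asked what
happens for general $p,q,r$. The case $r=q+1$ is the classical problem of
finite free sets for set mappings.

\medskip
We prove that for every $n\geq 1$ it is consistent that $2^{\aleph_0}=\aleph_n$
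and that some finite-valued set mapping on the $4$-element sets of reals has no
free set of size $2^{2^{(n+2)^2}}$. The earlier bounds were of tower type
(Komj\'ath and Shelah) and triply exponential (Mohsenipour and Shelah). ZFC is
known to provide free sets of size $2^{2^{\Omega(n)}}$, so two exponentials is
the correct number. For every fixed $q\geq4$, it follows that the least $n$ for
which ZFC rules out reconstruction on $\aleph_n$ is
$(\log\log(p/r))^{\Theta(1)}$.

\medskip
We also answer the other question of Ben-David et al. We give a countable class
that is learnable in their model and has no monotone compression scheme, not
even one that saves a single example.
\end{abstract}

\section{Introduction}\label{sec:intro}

Ben-David et al.~\cite{BHMSY} discovered that a problem of statistical learning
can depend on the size of the continuum. In their Expectation Maximization (EMX)
problem, a learner sees independent examples from an unknown distribution and
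must choose, from a given class, a set of nearly maximal probability. The class
of finite subsets of $X$ is learnable exactly when $|X|<\aleph_\omega$. The
reason is combinatorial. A finite superset of any finite sample can be
reconstructed from $n+1$ of its points if and only if $|X|\leq\aleph_n$. This is
a form of Kuratowski's free set theorem~\cite{Kuratowski}.

That result says nothing about how much can be recovered from fewer than $n+1$
points. The following problem was left open in~\cite{BHMSY} (see
Section~\ref{sec:def} for the formal version).
\begin{quote}
\emph{For which sets $X$ is it possible to keep $q$ points out of any $p$, and
to reconstruct from them a finite set that contains at least $r$ of the $p$
points?}
\end{quote}

When $r=q+1$, this is an old question of combinatorial set theory. Let $F$
assign a finite subset of $X$ to every $q$-element subset of $X$. A set $H$ is
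\emph{free} for $F$ if no point of $H$ lies in the image of $q$ other points of
$H$. Reconstruction fails exactly on the free sets.

If $q\leq 3$ and $|X|\geq\aleph_q$, there are always free sets of every finite
size~\cite{HM,EHMR}. Komj\'ath and Shelah~\cite{KS} showed that this cannot be
proved for $q=4$, on any $\aleph_n$. Thus, assuming as we do throughout that ZFC
is consistent, for $n\geq 4$ there is a largest integer $f(n)$ for which ZFC
proves:
\begin{quote}
\emph{Every finite-valued set mapping on the $4$-element subsets of $\omega_n$
has a free set of size $f(n)$.}
\end{quote}
The upper bound on $f(n)$ in~\cite{KS} is an $n$-fold iterated Ramsey number.
Mohsenipour and Shelah~\cite{MS} replaced it by a single Ramsey number for
colorings of triples, which is triply exponential in $n$. In the other
direction, Gillibert and Wehrung~\cite{GW} related free sets to order dimension.
Together with an estimate of Spencer~\cite{Spencer}, this gives
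$f(n)\geq 2^{2^{\Omega(n)}}$.

Our main result removes the remaining exponential between these bounds.

\begin{theorem}\label{thm:main}
For every $n\geq1$, it is consistent with ZFC that $2^{\aleph_0}=\aleph_n$ and
that some finite-valued set mapping on the $4$-element subsets of $\omega_n$ has
no free set of size
\[M_n=2^{2^{(n+2)^2}}.\]
Consequently, $\Omega(n)\leq\log\log f(n)\leq (n+2)^2$.
\end{theorem}

Logarithms are to base $2$ unless written $\ln$. The theorem determines the
number of exponentials in $f(n)$. It does not determine the order of
$\log\log f(n)$, and we were not able to close the gap between $n$ and $n^2$.

\subsection{Technical contribution}

\subsubsection{Splitting functions.}
As in~\cite{KS,MS}, we force $n$ times, and each forcing makes the values of a
set mapping smaller by one cardinal. As in~\cite{MS}, each forcing adds an
ordinal-valued function on pairs. We require a structural property of these
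functions. On every finite set, the pairs of largest value form a complete
bipartite graph, and the points outside this graph are closed under the previous
set mapping. The property records the way in which conditions are amalgamated.
It is in the spirit of the historical forcing of Baumgartner and
Shelah~\cite{BS} and of Todorcevic's subadditive $\rho$-functions~\cite{Tod}.

\subsubsection{Avoiding Ramsey's theorem for triples.}
A direct way to use $n$ functions on pairs is to pass to a set on which they all
behave uniformly on triples. This is what costs a third exponential. We instead
fix two of the four arguments of the set mapping. The remaining comparisons can
then be handled by the Erd\H{o}s--Szekeres theorem, at a polynomial cost for each
function. The fixed pair may turn out to be useless for one of the functions.
The key point is that, on the set we then pass to, no later pair can be useless
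for that same function. So one of $n+1$ attempts succeeds.

\subsubsection{Imperfect reconstruction and learning from four examples.}
Fix $q\geq4$, and let $p/r$ be large. We show that reconstruction on $\aleph_n$
is consistent for $n\leq\sqrt{\log\log(p/r)}-3$, and is refutable for
$n\geq C_q\log\log(p/r)$. In terms of learning, it is consistent with
$2^{\aleph_0}=\aleph_n$ that four examples from any countably supported
distribution on $\reals$ yield a finite set of expected probability
$2^{-2^{O(n^2)}}$. In no model with this continuum can one guarantee more than
$2^{-2^{\Omega(n)}}$.

\subsubsection{Learnability without compression.}
For classes in which any two members lie in a common member, EMX learnability is
equivalent to monotone compression~\cite{BHMSY}. Question~1 of that paper asks
whether learnability implies compression without this assumption. A short
construction shows that it does not.

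\subsection{Outline}
Section~\ref{sec:def} contains the definitions and the known results that we use.
Section~\ref{sec:split} introduces splitting functions and proves the finite
combinatorial theorem about them. Section~\ref{sec:force} adds such functions by
forcing and completes the proof of Theorem~\ref{thm:main}.
Section~\ref{sec:cons} derives the consequences for reconstruction and learning,
and Section~\ref{sec:nocomp} gives the learnable class with no compression
scheme.

\section{Imperfect reconstruction and free sets}\label{sec:def}

We write $X^{(q)}$ for the family of $q$-element subsets of $X$, and
$X^{(<\omega)}$ for the family of finite subsets. The following notion is
from~\cite{BHMSY}.

\begin{definition}[The $(p\to q\to r)$ Property]
Let $0<q<r\leq p$ be integers. A set $X$ has the \emph{$(p\to q\to r)$ property}
if there is a map $F:X^{(q)}\to X^{(<\omega)}$ such that every $S\in X^{(p)}$ has
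a subset $T\in S^{(q)}$ with $|F(T)\cap S|\geq r$.
\end{definition}

\begin{definition}[Free Set]
Let $F:X^{(q)}\to X^{(<\omega)}$. A set $H\subseteq X$ is \emph{free} for $F$ if
$F(T)\cap H\subseteq T$ for every $T\in H^{(q)}$.
\end{definition}

Replacing $F(T)$ by $F(T)\cup T$, we see that $X$ has the $(p\to q\to q+1)$
property if and only if some $F$ has no free set of size $p$.

Several cases follow from known results.
\begin{enumerate}
\item If $|X|\leq\aleph_{q-1}$, then $X$ has the $(p\to q\to r)$ property for all
$p,r$~\cite{BHMSY}.
\item If $q\leq3$ and $|X|\geq\aleph_q$, then every $F$ has free sets of all
finite sizes, so the property fails for all $p,r$. For $q=2$ this is due to
Hajnal and M\'at\'e~\cite{HM}, and for $q=3$ to Hajnal; see~\cite{EHMR}. In
particular, $\aleph_2$ does not have the $(4\to2\to3)$ property, a case singled
out in~\cite{BHMSY}.
\item Under GCH, the previous item holds for every $q$~\cite{EH,EHMR}.
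\end{enumerate}
So the question concerns $|X|=\aleph_n$ with $4\leq q\leq n$, and it asks when
the property is consistent. We will use the following form of the bound of
Gillibert and Wehrung.

\begin{theorem}[after \cite{GW,Spencer}]\label{thm:zfc}
Let $q,L\geq1$ be integers and let $n+1\geq q2^q\ln(2L)$. For every
$F:\omega_n^{(q)}\to\omega_n^{(<\omega)}$ and every $p\geq q$, there is a set $S$
of size $p$ such that
\[\bigl|(F(T)\cup T)\cap S\bigr|\leq q\lceil p/2^L\rceil
\qquad\text{for every }T\in S^{(q)}.\]
In particular, $F$ has a free set of size $2^L$.
\end{theorem}

We claim no novelty for Theorem~\ref{thm:zfc}. Since we need it also for $p>2^L$,
a proof is given in the appendix.

\section{Splitting functions}\label{sec:split}

In this section $X$ is a linearly ordered set, and no set theory is involved.

Let $\rho$ be a function from $X^{(2)}$ to the ordinals. For a finite
$U\subseteq X$ with $|U|\geq2$, the \emph{diameter} of $U$ is
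\[D(U)=\max\bigl\{\rho(x,y):\{x,y\}\in U^{(2)}\bigr\}.\]
A pair in $U$ whose value is $D(U)$ is a \emph{top pair} of $U$.

\begin{definition}[Splitting Function]\label{def:split}
Let $c$ map $X^{(4)}$ to subsets of $X$. We say that $\rho$ \emph{splits over
$c$} if every finite $U\subseteq X$ with $|U|\geq2$ has a partition
$U=A\cup A'\cup B$, with $A$ and $A'$ nonempty, such that
\begin{enumerate}
\item the top pairs of $U$ are exactly the pairs with one point in $A$ and one in
$A'$, and
\item $c(T)\cap U\subseteq B$ for every $T\in B^{(4)}$.
\end{enumerate}
We call $B$ the \emph{root} of $U$. It consists of the points that lie in no top
pair.
\end{definition}

\begin{definition}[Tower]\label{def:tower}
Let $\rho_1,\ldots,\rho_n$ be ordinal-valued functions on $X^{(2)}$, with
diameters $D_1,\ldots,D_n$. For $T\in X^{(4)}$, define
\begin{align*}
c_0(T)&=\{x\in X\setminus T: x<\max T\},\\
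c_i(T)&=\{x\in c_{i-1}(T): D_i(T\cup\{x\})=D_i(T)\}\qquad(1\leq i\leq n).
\end{align*}
The sequence $\rho_1,\ldots,\rho_n$ is a \emph{tower} if $\rho_i$ splits over
$c_{i-1}$ for every $i$.
\end{definition}

In Section~\ref{sec:force} we construct a tower for which every $c_n(T)$ is
finite. Here we show that $c_n$ never has large free sets.

\begin{theorem}\label{thm:comb}
Let $\rho_1,\ldots,\rho_n$ be a tower on $X$. Every $S\subseteq X$ of size $M_n$
contains points $a<y<x<z<t$ with $x\in c_n(\{a,y,z,t\})$.
\end{theorem}

Fix a tower. Let $P=\{a,t\}$ with $a<t$, and let $W$ be a finite set of points
strictly between $a$ and $t$. We use two notions.
\begin{description}
\item[Good:] $W$ is \emph{$i$-good for $P$} if $x\in c_i(P\cup\{y,z\})$ for all
$y<x<z$ in $W$.
\item[Detached:] $W$ is \emph{$i$-detached from $P$} if, for all distinct
$x,y\in W$,
\[\rho_i(x,y)>\max\bigl\{D_i(P\cup\{x\}),\,D_i(P\cup\{y\})\bigr\}.\]
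\end{description}
Both properties pass to subsets of $W$, and every such $W$ is $0$-good for $P$.

The first lemma says that, at a polynomial cost, we either advance by one level
or obtain a detached set.

\begin{lemma}\label{lem:step}
Let $1\leq i\leq n$, and let $W$ be nonempty and $(i-1)$-good for $P$. Then there
is $W'\subseteq W$ with $|W'|\geq|W|^{1/4}$ that is either $i$-good for $P$ or
$i$-detached from $P$.
\end{lemma}

\begin{proof}
For $x\in W$, write $g(x)=D_i(P\cup\{x\})$. By the Erd\H{o}s--Szekeres
theorem~\cite{ES}, there is $W_1\subseteq W$ with $|W_1|\geq|W|^{1/2}$ on which
$g$ is non-decreasing or non-increasing.

Call two distinct points $x,y\in W_1$ \emph{close} if
$\rho_i(x,y)\leq\max\{g(x),g(y)\}$. A \emph{path} is an increasing sequence in
$W_1$ whose consecutive terms are close. Label each $x\in W_1$ by the largest
number of points in a path that ends at $x$. Close points get different labels,
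so the points with any given label form a set that is $i$-detached from $P$. If
all labels are smaller than $|W_1|^{1/2}$, then one of these sets has size at
least $|W_1|^{1/2}$, and we are done.

Otherwise, there is a path $W'$ with at least $|W_1|^{1/2}$ points. We show that
$W'$ is $i$-good for $P$. Let $y<x<z$ be in $W'$, and put
\[V=\{v\in W':y\leq v\leq z\},\qquad U=P\cup V.\]
We know that $x\in c_{i-1}(P\cup\{y,z\})$. So it suffices to prove that
\begin{equation}\label{eq:diam}
D_i(U)=D_i(P\cup\{y,z\}).
\end{equation}
Suppose that $D_i(U)$ is larger, and let $U=A\cup A'\cup B$ be the partition of
Definition~\ref{def:split} for $\rho_i$. We make three observations.

First, $P\subseteq B$. Indeed, since $g$ is monotone, every $v\in V$ satisfies
\[g(v)\leq\max\{g(y),g(z)\}\leq D_i(P\cup\{y,z\})<D_i(U).\]
Every pair in $U$ that meets $P$ has value at most $g(v)$ for some $v\in V$, so
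it is not a top pair. In particular, $A\cup A'=V\setminus B$.

Second, two consecutive points of $V$ are close, so by the same inequality they
do not form a top pair. Hence a run of consecutive points of $V$ that avoids $B$
lies entirely in $A$ or entirely in $A'$. Since $A$ and $A'$ are both nonempty,
$B\cap V$ is nonempty.

Third, $B\cap V$ is an interval of $V$. Indeed, let $y'<x'<z'$ be in $V$ with
$y',z'\in B$. Then $P\cup\{y',z'\}\in B^{(4)}$, and
$x'\in c_{i-1}(P\cup\{y',z'\})$ because $W$ is $(i-1)$-good for $P$. So
$x'\in B$.

Thus $V\setminus B$ consists of an initial run and a final run of $V$. Each run
lies in one of $A,A'$, and both $A$ and $A'$ are nonempty. So one run is $A$ and
the other is $A'$. The initial run contains $y$ and the final run contains $z$.
Hence $\{y,z\}$ is a top pair of $U$, contradicting the assumption that
\eqref{eq:diam} fails.
\qed
\end{proof}

The second lemma says that detachment cannot happen twice at the same level.

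\begin{lemma}\label{lem:once}
Let $W$ be $(i-1)$-good for $P$ and $i$-detached from $P$. Let $y<x<x'<z$ be
points of $W$. Then $\{x,x'\}$ is not $i$-detached from $\{y,z\}$.
\end{lemma}

\begin{proof}
Suppose that it is. Put $V=\{y,x,x',z\}$ and $U=P\cup V$.

Every pair in $V$ other than $\{x,x'\}$ is contained in $\{y,z,x\}$ or in
$\{y,z,x'\}$. By our supposition, its value is smaller than $\rho_i(x,x')$. In
particular, $D_i(V)=\rho_i(x,x')$.

Every pair in $U$ that meets $P$ is contained in $P\cup\{v\}$ for some $v\in V$.
Take any $v'\in V\setminus\{v\}$. Since $W$ is $i$-detached from $P$, the value of
the pair is at most
\[D_i(P\cup\{v\})<\rho_i(v,v')\leq\rho_i(x,x').\]

So $\{x,x'\}$ is the only top pair of $U$, and the root of $U$ is the
$4$-element set $B=P\cup\{y,z\}$. But $x\in c_{i-1}(B)$, because $W$ is
$(i-1)$-good for $P$. This contradicts the fact that $\rho_i$ splits over
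$c_{i-1}$.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:comb}]
Set $S_0=S$. For $j=1,2,\ldots$, round $j$ proceeds as follows.
\begin{quote}
Let $P_j=\{\min S_{j-1},\max S_{j-1}\}$, and let $W=S_{j-1}\setminus P_j$.

For $i=1,\ldots,n$ in turn, replace $W$ by the subset given by
Lemma~\ref{lem:step} for $P_j$ and $i$. If this subset is not $i$-good for $P_j$,
end the round and say that it \emph{fails at level $i$}.

Let $S_j$ be the set $W$ at the end of the round.
\end{quote}
If round $j$ does not fail, then $S_j$ is $n$-good for $P_j$. If it fails at level
$i$, then $S_j$ is $(i-1)$-good for $P_j$ and $i$-detached from $P_j$.

We stop after the first round that either does not fail, or fails at a level at
which an earlier round failed. The rounds before it fail at distinct levels. So
there are at most $n+1$ rounds, and Lemma~\ref{lem:step} is applied at most
$n(n+1)/2+n$ times.

Each application of the lemma divides the logarithm of the size of the current
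set by at most $4$. Removing two points from a set of size at least $4$ divides
this logarithm by at most $2$. Since
\[2\Bigl(\frac{n(n+1)}{2}+n\Bigr)+(n+1)=(n+2)^2-3,\]
the logarithm starts at $2^{(n+2)^2}$ and never falls below $2^3$. In particular,
every step is well defined, and every $S_j$ has at least three points.

Let $k$ be the last round. Suppose that it fails at level $i$, and that round
$j<k$ also failed at level $i$. Then $P_k\cup S_k\subseteq S_j$. Any two points of
$S_k$ lie strictly between the two points of $P_k$, and they form a set that is
$i$-detached from $P_k$. This contradicts Lemma~\ref{lem:once}, applied with
$W=S_j$ and $P=P_j$.

So round $k$ does not fail. Take $\{a,t\}=P_k$ and any three points $y<x<z$ of
$S_k$.
\qed
\end{proof}

\section{Adding a tower by forcing}\label{sec:force}

The next lemma lowers the size of the values of a set mapping by one cardinal.
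The $\Delta$-system argument follows the pattern of~\cite{KS,MS}. We have to check
that it is compatible with Definition~\ref{def:split}. For the standard facts
about forcing that we use, see~\cite{Kunen}.

\begin{lemma}\label{lem:force}
Let $\lambda$ be an infinite regular cardinal with $\lambda^{<\lambda}=\lambda$.
Let $c$ map each $T\in X^{(4)}$ to a subset of $X\setminus T$ of size at most
$\lambda$. There is a ${<}\lambda$-closed forcing with the $\lambda^+$-chain
condition that adds a function $\rho:X^{(2)}\to\lambda$ such that $\rho$ splits
over $c$ and, for every $T\in X^{(4)}$,
\[\bigl|\{x\in c(T):D(T\cup\{x\})=D(T)\}\bigr|<\lambda.\]
\end{lemma}

\begin{proof}
A condition is a pair $s=(u_s,\rho_s)$. Here $u_s\subseteq X$ has size less than
$\lambda$, the function $\rho_s$ maps $u_s^{(2)}$ to $\lambda$, and every finite
$U\subseteq u_s$ with $|U|\geq2$ has a partition as in
Definition~\ref{def:split}. Write $D_s$ for the diameter with respect to
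$\rho_s$. A condition $s'$ \emph{extends} $s$ if $u_{s'}\supseteq u_s$, the
function $\rho_{s'}$ extends $\rho_s$, and
\begin{equation}\label{eq:ext}
D_{s'}(T\cup\{x\})>D_s(T)\qquad
\text{for all }T\in u_s^{(4)}\text{ and }x\in c(T)\cap(u_{s'}\setminus u_s).
\end{equation}
This relation is transitive, since extensions do not change the diameters of old
sets.

\paragraph{Closure.}
Consider a sequence of fewer than $\lambda$ conditions, each extending the earlier
ones. By regularity, the union of their domains has size less than $\lambda$.
Each instance of Definition~\ref{def:split} or of~\eqref{eq:ext} involves finitely
many points, which all belong to one member of the sequence. So the union is a
condition that extends every member.

\paragraph{Adding a point.}
Let $s$ be a condition and let $x\in X\setminus u_s$. Choose $\xi<\lambda$ above
all values of $\rho_s$, and give the value $\xi$ to every pair $\{x,y\}$ with
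$y\in u_s$. For a finite set $U$ that contains $x$, take $A=\{x\}$,
$A'=U\setminus\{x\}$ and $B=\emptyset$. So the result is a condition. It
satisfies~\eqref{eq:ext} by the choice of $\xi$.

\paragraph{The chain condition.}
Suppose that we are given $\lambda^+$ conditions. Since
$\lambda^{<\lambda}=\lambda$, the $\Delta$-system lemma lets us assume that any two
of their domains intersect in the same set $R$. We may also assume that the
functions agree on $R^{(2)}$. The set
\[C=\bigcup\{c(T):T\in R^{(4)}\}\]
has size at most $\lambda$, and the sets $u_s\setminus R$ are pairwise disjoint. So
there are two of the conditions, $s$ and $s'$, such that $E=u_s\setminus R$ and
$E'=u_{s'}\setminus R$ are both disjoint from $C$.

Choose $\xi<\lambda$ above all values of $\rho_s$ and $\rho_{s'}$. Extend
$\rho_s\cup\rho_{s'}$ to the pairs from $R\cup E\cup E'$ by giving the value $\xi$
to every pair with one point in $E$ and one in $E'$.

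This is a condition. A finite set $U$ that misses $E$ or $E'$ lies in the domain of
$s'$ or $s$, and already has a partition. If $U$ meets both, take
\[A=U\cap E,\qquad A'=U\cap E',\qquad B=U\cap R.\]
The top pairs of $U$ are those joining $A$ to $A'$. For $T\in B^{(4)}$ we have
$c(T)\subseteq C$, and so $c(T)\cap U\subseteq B$.

The new condition extends $s$. Indeed, let $T\in u_s^{(4)}$ and
$x\in c(T)\cap E'$. Since $x\notin C$, the set $T$ is not contained in $R$. So $T$
has a point in $E$, and $T\cup\{x\}$ has diameter $\xi>D_s(T)$. By symmetry, it
also extends $s'$.

\paragraph{The generic function.}
Let $\rho$ be the union of the functions $\rho_s$ over a generic filter. Since
points can be added, every finite subset of $X$ lies in the domain of a member of
the filter. So $\rho$ is defined on $X^{(2)}$ and splits over $c$.

Given $T\in X^{(4)}$, fix $s$ in the filter with $T\subseteq u_s$. If
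$x\in c(T)\setminus u_s$, then $x$ is in the domain of some extension of $s$ in the
filter, and~\eqref{eq:ext} gives $D(T\cup\{x\})>D(T)$. Hence the set in the
statement of the lemma is contained in $u_s$.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
Start with a model of GCH. Let $X=\omega_n$ with its usual order, and let
$\lambda_i=\aleph_{n-i}$ for $1\leq i\leq n$. The values of $c_0$ have size at most
$\lambda_1$. For $i=1,\ldots,n$ in turn, apply Lemma~\ref{lem:force} in the current
model with $\lambda=\lambda_i$ and $c=c_{i-1}$. Call the new function $\rho_i$, and
define $c_i$ as in Definition~\ref{def:tower}.

The hypotheses of the lemma hold at each step. For $i\geq 2$, the previous step
gives $|c_{i-1}(T)|<\lambda_{i-1}=\lambda_i^+$. The earlier forcings are
${<}\lambda_i^+$-closed, so they add no sequences of ordinals of length at most
$\lambda_i$, and $\lambda_i^{<\lambda_i}=\lambda_i$ still holds. Each step preserves
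all cardinals, by its closure and its chain condition.

After $n$ steps, $\rho_1,\ldots,\rho_n$ is a tower and every $c_n(T)$ is finite. By
Theorem~\ref{thm:comb}, the set mapping $c_n$ has no free set of size $M_n$.

It remains to fix the continuum. The first $n-1$ steps add no countable sequences
of ordinals, so $\aleph_n^{\aleph_0}=\aleph_n$ holds after them. The last step is
ccc and has size $\aleph_n$. Follow it by adding $\aleph_n$ Cohen reals. In the
resulting model $2^{\aleph_0}=\aleph_n$, cardinals are preserved, and $c_n$ has the
same finite free sets as before.

The upper bound on $f(n)$ follows. The lower bound is Theorem~\ref{thm:zfc} with
$q=4$.
\qed
\end{proof}

\section{Consequences for reconstruction and learning}\label{sec:cons}

A bound on the size of free sets gives one additional point. By averaging, it
gives a fixed fraction of a sample of any size. So the relevant parameter is the
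ratio $p/r$.

\begin{theorem}\label{thm:pqr}
Let $4\leq q<r\leq p$ and $n\geq1$.
\begin{enumerate}
\item If $p/r\geq 2^{2^{(n+3)^2}}$, then $\omega_n$ has the $(p\to q\to r)$
property in the model of Theorem~\ref{thm:main}.
\item If $n+1\geq q2^q\ln\bigl(2\lceil\log(2qp/r)\rceil\bigr)$, then ZFC proves
that $\omega_n$ does not have the $(p\to q\to r)$ property.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let $F$ be the set mapping of Theorem~\ref{thm:main}, and let
$M=M_n$. Note that $M^5\leq 2^{2^{(n+3)^2}}\leq p/r$. Let $S$ have size $p$. Every
$M$-element subset of $S$ contains a $5$-element set that is not free. By double
counting, $S$ has at least $\binom p5/\binom M5$ such $5$-element subsets. Each has
the form $T\cup\{x\}$ with $x\in F(T)$. So some $T\in S^{(4)}$ satisfies
\[|F(T)\cap S|\geq\frac{\binom p5}{\binom M5\binom p4}
=\frac{p-4}{5\binom M5}\geq\frac{p}{M^5}\geq r.\]
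This proves the claim for $q=4$. For larger $q$, map each $q$-element set to the
union of the images of its $4$-element subsets.

For the second part, apply Theorem~\ref{thm:zfc} with $L=\lceil\log(2qp/r)\rceil$.
Let $b=\lfloor(r-1)/q\rfloor$. Then $b\geq1$ and $r\leq q(b+1)\leq 2qb$. Hence
$p/2^L\leq r/(2q)\leq b$, and so $q\lceil p/2^L\rceil\leq qb<r$.
\qed
\end{proof}

\begin{corollary}
Fix $q\geq4$. For large $p/r$, the least $n$ for which ZFC refutes the
$(p\to q\to r)$ property of $\aleph_n$ is at least $\sqrt{\log\log(p/r)}-3$ and at
most $O_q(\log\log(p/r))$. For every smaller $n\geq q$, the property is independent
of ZFC.
\end{corollary}

The last assertion uses the failure of the property under GCH, recalled in
Section~\ref{sec:def}.

\subsection*{Learning from four examples}

As in~\cite{BHMSY}, all distributions are countably supported. Consider the EMX
problem for the finite subsets of $\reals$, in which the optimal value is always
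$1$. The best expected value that can be guaranteed from four examples is
\[\gamma=\sup_{G:\reals^4\to\reals^{(<\omega)}}\ \inf_P\
\ex_{S\sim P^4}\bigl[P(G(S))\bigr].\]

\begin{corollary}
Let $n\geq6$, and consider the theory $\mathrm{ZFC}+(2^{\aleph_0}=\aleph_n)$.
\begin{enumerate}
\item It is consistent with this theory that $\gamma\geq2^{-2^{(n+3)^2}}$.
\item For large $n$, the theory proves that $\gamma\leq 2^{-2^{\Omega(n)}}$.
\item It is consistent with this theory that $\gamma=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, transfer the set mapping $F$ of Theorem~\ref{thm:main} to
$\reals$. Let $G(S)$ consist of the points of $S$, together with their image under
$F$ if the four points are distinct. Draw $M=M_n$ independent points from $P$.
Either two of them coincide, or they form a set that is not free. In both cases
there are distinct indices $i_1,\ldots,i_5$ with
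$x_{i_5}\in G(x_{i_1},\ldots,x_{i_4})$. For fixed indices, this event has
probability $\ex[P(G(S))]$. By the union bound, $\ex[P(G(S))]\geq M^{-5}$.

For the other two parts, let $G$ be any learner, and define
$F(T)=\bigcup_{S\in T^4}G(S)$ for $T\in\reals^{(4)}$. If $P$ is uniform on a free set
of size $m\geq4$, then $P(G(S))\leq4/m$ for every sample $S$ from $P$. The second
part now follows from Theorem~\ref{thm:zfc}.

For the third part, add $\aleph_n$ Cohen reals to a model of GCH, and identify
$\reals$ with $\omega_n$. By the countable chain condition, the ground model has a
map $F'$ with countable values such that $F(T)\subseteq F'(T)$ for all $T$. In the
ground model, color each set $\{x_1<\cdots<x_5\}$ by the set of all $j$ such that
$x_j$ lies in the image under $F'$ of the other four points. By GCH and the
Erd\H{o}s--Rado theorem, every finite coloring of $\omega_6^{(5)}$ has a homogeneous
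set of size $\aleph_2$ (see~\cite{EHMR}). If the color of this set contained some
$j$, we could choose four of its points with uncountably many of its points in their
$j$-th gap, and their image under $F'$ would be uncountable. So the homogeneous set
is free for $F'$, and hence for $F$. Thus $m$ can be arbitrarily large.
\qed
\end{proof}

\section{On learnability without monotone compression}\label{sec:nocomp}

We recall two definitions from~\cite{BHMSY}. A family $\Fcal$ of subsets of $X$ is
\emph{EMX-learnable} if, for all $\eps,\delta>0$, there are $m$ and
$G:X^m\to\Fcal$ such that, for every $P$, with probability at least $1-\delta$ over
$S\sim P^m$,
\[P(G(S))>\sup_{h\in\Fcal}P(h)-\eps.\]
An \emph{$m\to d$ monotone compression scheme} is a map $\eta$ from sequences of at
most $d$ points to $\Fcal$ with the following property. Whenever a set $S$ of at most
$m$ points is contained in a member of $\Fcal$, it is contained in the image under
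$\eta$ of some sequence of at most $d$ points of $S$.

Classes of finite VC dimension have monotone schemes of bounded size, by a theorem
of Chernikov~\cite{Chernikov}. The size can be exponential in the
dimension~\cite{HS}. In multiclass classification, Pabbaraju~\cite{Pabbaraju} showed
that learnability does not imply compression to bounded size, although compression
to logarithmic size remains possible there. For EMX the failure is complete.

\begin{theorem}\label{thm:nocomp}
There is a countable EMX-learnable class on a countable domain that has no $m\to d$
monotone compression scheme for any $d<m$.
\end{theorem}

\begin{proof}
Let $X$ be the disjoint union of \emph{blocks} $X_2,X_3,\ldots$, where $X_j$ is the
disjoint union of $j$ countably infinite \emph{columns} $X_{j,1},\ldots,X_{j,j}$. A
\emph{transversal} of $X_j$ is a set with exactly one point from each of its columns.
Let $\Fcal$ consist of all transversals of all blocks, and of all the sets
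$X_j\setminus X_{j,i}$.

We first show that $\Fcal$ is learnable. Given $\eps\in(0,1)$, let
$J=\lceil2/\eps\rceil$. Let $\Fcal_J$ consist of the transversals of the blocks $X_j$
with $j\leq J$, and of all the sets $X_j\setminus X_{j,i}$ with $i\leq J$. If $j>J$,
then for every $P$ one of the first $J$ columns of $X_j$ has probability at most $1/J$.
Therefore
\[\sup_{h\in\Fcal_J}P(h)\geq\sup_{h\in\Fcal}P(h)-\eps/2.\]

The VC dimension of $\Fcal_J$ is at most $J+1$. Indeed, suppose that $\Fcal_J$ shatters
a set $Y$ of size $J+2$. Then $Y$ lies in a single block. Its $J+2$ subsets of size
$J+1$ are too large to be traces of the transversals in $\Fcal_J$. But at most $J$
other members of $\Fcal_J$ meet this block. So by uniform convergence
(see~\cite{SSBD}), maximizing the empirical probability over $\Fcal_J$ on a large
enough sample is an $(\eps,\delta)$-learner for $\Fcal$.

We now rule out compression. No member of $\Fcal$ contains every point, so $d=0$ is
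impossible. Let $d\geq1$ and $j=d+1\leq m$. Choose $N$ points in each column of $X_j$.
They form $N^{d+1}$ transversals. The only member of $\Fcal$ that contains a transversal
is the transversal itself. So each of them must be the image under $\eta$ of a sequence
of at most $d$ of the chosen points. There are at most $(jN+1)^d$ such sequences, which
is too few when $N$ is large.
\qed
\end{proof}

The same count rules out schemes that use any fixed finite amount of side information.

\section{Future research}

\subsubsection{The exact order of $\log\log f(n)$.}
The square in Theorem~\ref{thm:main} arises because each of the $n+1$ rounds applies
the Erd\H{o}s--Szekeres theorem afresh. It may be possible to share this cost between
the rounds.

\begin{question}
Is $\log\log f(n)=\Theta(n)$?
\end{question}

\subsubsection{More examples.}
Our consistency result uses only four of the $q$ retained points. On the other hand,
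with $q=n+1$ the whole sample can be reconstructed in ZFC. We do not know how the
largest consistently recoverable fraction $r/p$ grows as $q$ increases from $4$ to
$n+1$.

\appendix
\section{Proof of Theorem~\ref{thm:zfc}}

\begin{proof}
We construct $n+1$ linear orders on $[p]=\{1,\ldots,p\}$, and then realize them as the
coordinate orders of a subset of $\omega_0\times\cdots\times\omega_n$.

Choose $\sigma_0,\ldots,\sigma_n\in\{0,1\}^L$ uniformly and independently. There are at
most $(2L)^q$ ways to prescribe bits at a nonempty set of at most $q$ positions. A given
prescription is satisfied by none of the $\sigma_k$ with probability at most
\[(1-2^{-q})^{n+1}<e^{-(n+1)2^{-q}}\leq(2L)^{-q}.\]
So we can fix the $\sigma_k$ so that every prescription is satisfied by one of them.

Fix a map $w:[p]\to\{0,1\}^L$ whose fibers have size at most $\lceil p/2^L\rceil$. Let
$<_k$ order the elements $s\in[p]$ according to the lexicographic order of the strings
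$w(s)\oplus\sigma_k$, with ties broken arbitrarily. Suppose that $I\in[p]^{(q)}$ and
$w(s)\notin w(I)$. For each $s'\in I$, consider the first position $\ell$ at which $w(s)$
and $w(s')$ differ, and prescribe the bit $1-w(s)_\ell$ there. If $\sigma_k$ satisfies
this prescription, then $s'<_k s$ for all $s'\in I$.

By a bijection, we may regard $F$ as a set mapping on
$X=\omega_0\times\cdots\times\omega_n$. We choose ordinals $\alpha_k(s)<\omega_k$ for
$k=n,n-1,\ldots,0$, and for each $k$ we go through $[p]$ in the order $<_k$. When we reach
$(k,s)$, let
\[Y_{k,s}=\bigl\{v\in X:\ v_j\in\alpha_j([p])\text{ for all }j>k,\ \
v_k\in\{\alpha_k(s'):s'<_ks\}\bigr\}.\]
This set has size less than $\aleph_k$, and so does its union with all the sets $F(T)$
for $T\in Y_{k,s}^{(q)}$. Choose $\alpha_k(s)$ above the $k$-th coordinate of every point
in this union.

The points $x_s=(\alpha_0(s),\ldots,\alpha_n(s))$ are distinct. Let $S$ be the set of
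these $p$ points, and let $T=\{x_{s'}:s'\in I\}$ with $|I|=q$. If $w(s)\notin w(I)$, then
$s$ lies above all of $I$ in some order $<_k$. Hence $T\subseteq Y_{k,s}$, and
$x_s\notin F(T)\cup T$ by the choice of $\alpha_k(s)$. At most $q\lceil p/2^L\rceil$
elements $s$ have $w(s)\in w(I)$, which gives the bound.
\qed
\end{proof}

\end{document}
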